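# Comparing Resilient Architectures for Cyber-Physical Systems: Exact Safety Orders, Undecidability, and a Mean-Payoff Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient architectures protect a cyber-physical system (CPS) by restarting, restoring, or replacing a compromised controller. We determine, from timing behavior alone, when one architecture is at least as safe as another, in the sense that it protects every initial state that the other protects. We consider finite-state architectures, sampled control-affine plants with symmetric input bounds, and players with full information. Plants may also have trusted inputs and disturbances.

Our main theorem shows that one architecture is at least as safe as another on every linear plant with a convex safety set if and only if a fractional version of the alternating simulation game can be won. Over all plants, the exact condition is ordinary alternating simulation. The linear comparison reduces to a linear program for periodic and reactive architectures with fixed durations and arbitrary initial phase. In general it is undecidable, even over stable single-input plants with one linear safety constraint.

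For bounded Lipschitz dynamics, allowing a robustness margin proportional to the sampling period makes all architectures comparable. They are then ranked exactly by one computable number, the value of a mean-payoff game that counts trusted time minus corrupted time.

## 1 Introduction

An adversary who compromises the controller of a CPS can drive the physical plant out of its safety set. Cyber resilient architectures (CRAs) limit the damage by taking control back. BFT++ restores the controller from a backup [3]. YOLO restarts it periodically [4]. Proactive restart adds an interval of trusted execution [5, 6], and reactive restart waits for the compromised controller to crash [7].

Al Maruf, Niu, Clark, Mertoguno, and Poovendran [1] raised the problem of comparing these mechanisms. They described each one by the times it spends in finitely many cyber statuses, derived sufficient conditions for safety, and compared the resulting designs on a cruise control example. Such a comparison depends on the plant and on the certificate. It does not tell a designer whether replacing one architecture by another can ever make a safe system unsafe.

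In this paper, we give necessary and sufficient conditions for such a replacement to be safe. The main idea is that, on a linear plant, an architecture can imitate a weighted average of several differently timed executions of another architecture. Corrupted inputs in some executions then offset trusted inputs in others. We prove that this mechanism accounts for every comparison that is valid on all linear plants.

Our contributions, all for the full-information model with symmetric input bounds of Sections 3 and 4, are as follows.

- We characterize the safety order on linear plants with convex safety sets by a *splitting game*. Forbidding splitting gives the order on all plants (Theorem 5.5). Both players may influence the timing. Necessity uses plants with a trusted input and a disturbance.
- We decide the linear order by a linear program for the periodic and reactive architectures of [1], with fixed durations and arbitrary initial phase (Proposition 5.7). For general architectures we prove it undecidable, even when one architecture is fixed and the plants have no trusted input or disturbance (Theorem 5.8).
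- For bounded Lipschitz plants, we show that a single index characterizes the order up to a margin $O(\delta)$, where $\delta$ is the sampling period (Theorem 5.9). Up to this margin, every architecture is equivalent to one in which a single player permanently holds a rescaled actuator.
- We extend both characterizations to separately compromised actuators (Theorem 5.11). There the index becomes a function, assumed independent of the initial location, and the margin is $O(\delta^{1/3})$.

Section 2 reviews related work. Sections 3 and 4 give the model and the problem. Section 5 contains the results and proofs, Section 6 applies them to the designs of [1], and Section 7 concludes.

## 2 Related Works

Safety under Simplex [2] and under CRAs has been certified using reachable sets, invariant sets, and barrier functions [1, 5–7]. Resilience indices have been defined for subsystems of interconnected CPS [8] and for plants that lose authority over some actuators [9]. These analyses concern a given plant. Plant-independent comparisons are known for weakly-hard timing constraints, where inclusion of the admissible timing sequences transfers stability [10]. We are not aware of an earlier necessary and sufficient condition for comparing CRAs.

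Alternating simulation [11] is the standard way to transfer controllers between systems [12], and the sufficiency part of Theorem 5.5(b) is an instance of it. Our question has the form of Blackwell's comparison of experiments [13]. The closest work in control compares stability certificates for switched systems. Philippe and Jungers [14] characterize that order by simulation, and Debauche, Della Rossa, and Jungers [15] show that further comparisons hold when Lyapunov functions may be added. We compare the true safe regions of two control games in which the actuator changes hands.

Our proofs use several established ideas. Simulating a state by a distribution appears in probabilistic verification [16], and averaging safe trajectories underlies vertex control [17]. Reductions from probabilistic automata [19, 20] have been used to prove other refinement problems undecidable [18]. For short sampling periods, we combine mean-payoff games [21] with control by a guide [22] and Blackwell's approachability argument [23].

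## 3 System and Threat Model

### 3.1 System Model

We write $[x]_i$ for the $i$-th entry of a vector, $\Delta(H)$ for the set of probability vectors on a finite set $H$, and $a^\pm=\max(\pm a,0)$.

A *plant* $P$ consists of a closed safety set $\mathcal C\subseteq\mathbb R^n$ and dynamics

$$\dot x=f(x,v,w)+g(x)u,\qquad u\in\mathcal U=[-1,1]^m,\quad v\in\mathcal V,\quad w\in\mathcal W. \tag{1}$$

Here $f$ and $g$ are locally Lipschitz, and $\mathcal V,\mathcal W$ are nonempty compact convex sets. The input $u$ comes from the controller that the architecture protects. The trusted input $v$ and the disturbance $w$ represent the rest of the CPS. All three inputs are constant on each *epoch* $[(k-1)\delta,k\delta)$, $k\ge1$. A trajectory is *safe* if it exists and lies in $\mathcal C$ for all $t\ge0$.

We distinguish three kinds of plants.

- A plant is *isolated* if $v$ and $w$ are absent, as in [1].
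- It is *linear* if $f$ is affine, $g$ is constant, and $\mathcal C$ is convex.
- It is *elementary* if it is isolated and linear, $m=1$, its state matrix is Hurwitz, and $\mathcal C$ is a half-space.

### 3.2 Threat Model

The adversary chooses $w$, and chooses $u$ whenever the controller is corrupted. It also makes every timing decision that the architecture does not give to the defender, such as when to intrude. Following [1], we treat a controller that may be compromised without detection as corrupted. Both players know the plant, the initial state, and all past moves.

## 4 Proposed Comparison Framework

### 4.1 Timing Behaviors

**Definition 4.1.** An *architecture* $\mathcal A=(Q,\mathcal M,s)$ consists of a finite set $Q$ of locations, a label $s:Q\to[-1,1]$, and a nonempty family $\mathcal M(q)$ of nonempty subsets of $Q$ for each $q\in Q\cup\{q_0\}$. These subsets are called *menus*, and $q_0\notin Q$ is a start symbol. Epoch $k$ has four steps.

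1. The defender selects a menu $M\in\mathcal M(q_{k-1})$.
2. The adversary selects $q_k\in M$.
3. The defender selects $v_k$. If $s(q_k)\ge0$, it also selects $u_k\in s(q_k)\mathcal U$.
4. The adversary selects $w_k$. If $s(q_k)<0$, it also selects $u_k\in|s(q_k)|\mathcal U$.

A location records a cyber status together with timer values. The statuses *normal* and *safety controller* of [1] have label $1$. *Restart* and *switching* have label $0$. *Corrupted* and, in the worst case, *restoration* have label $-1$. Other labels describe reduced actuator authority. A choice of menu can model the Simplex decision module [2] or an online choice of the restart time [5].

An architecture is *offline* if every family $\mathcal M(q)$ has a single menu. It is then a directed graph in which the adversary chooses a path. It has a *free start* if its menu at $q_0$ is $Q$.

For integers $a\ge1$ and $b,c\ge0$ with $b+c\ge1$, put $T=a+b+c$. We use two offline families with free start.

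- $\mathrm{Per}(a,b,c)$ is the cycle $1\to\dots\to T\to1$. Its first $a$ labels are $-1$, its next $b$ labels are $0$, and its last $c$ labels are $1$.
- $\mathrm{Rea}(a,b,c)$, defined for $c\ge1$, has an additional loop at $T$, which lets the adversary postpone the next intrusion.

With the fixed durations of [1, Table 2], the first family covers YOLO, dual redundancy, and proactive restart. The second covers BFT++ and reactive restart.

### 4.2 Proposed Framework

Throughout, $\mathcal A=(Q,\mathcal M,s)$ and $\mathcal B=(Q',\mathcal M',s')$ are architectures, and $p_0$ is the start symbol of $\mathcal B$. Let $H_k$ be the set of *paths* $h=q_1\cdots q_k$ of $\mathcal A$, meaning that each $q_j$ lies in some menu at $q_{j-1}$. The set $H_0$ contains only the empty path. We write $s(h)$ and $\mathcal M(h)$ for the label and the menus at the end of $h$.

**Definition 4.2.** The *splitting game* is played by Challenger and Simulator. Its position after round $k$ is a location $p_k$ of $\mathcal B$ together with a vector $\mu_k\in\Delta(H_k)$. The game starts at $p_0$ with unit mass on the empty path. Round $k$ has four steps.

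1. Challenger selects a menu $\varphi_k(h)\in\mathcal M(h)$ for every $h\in H_{k-1}$.
2. Simulator selects $M'\in\mathcal M'(p_{k-1})$.
3. Challenger selects $p_k\in M'$.
4. Simulator selects $\mu_k$ such that, for all $h\in H_{k-1}$,

$$\sum_q\mu_k(hq)=\mu_{k-1}(h),\qquad \mu_k(hq)=0\ \text{ if }q\notin\varphi_k(h), \tag{2}$$

and

$$\sum_{h'\in H_k}\mu_k(h')\,s(h')\le s'(p_k). \tag{3}$$

Simulator *wins* if it has a strategy that completes every round. It *wins without splitting* if it can do so with every $\mu_k$ a point mass.

No plant appears in this game. Without splitting, it is the alternating simulation game of [11] with the label condition $s(q_k)\le s'(p_k)$.

### 4.3 Problem Formulation

The *safe region* $S_{\mathcal A}(P,\delta)$ is the set of initial states from which some defender policy makes every trajectory safe. We omit the arguments when they are clear.

Our proofs construct policies with memory, but memory is not needed. At every pair $(x,q)$ from which safety can be guaranteed, the defender may play the first epoch of some safe policy, and the next pair has the same property. Thus erasing memory at a restart does not change the safe region.

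We write $\mathcal B\succeq_{\rm lin}\mathcal A$ if $S_{\mathcal A}\subseteq S_{\mathcal B}$ for every linear plant, and $\mathcal B\succeq_{\rm all}\mathcal A$ if this holds for every plant. Rescaling time shows that neither relation depends on $\delta$.

We also use the *safe region with margin* $\varepsilon$, denoted $S^\varepsilon_{\mathcal A}$. In its definition, the adversary may add a measurable term $d(t)$ with $\|d(t)\|\le\varepsilon$ to (1), chosen at step 4 of each epoch. The defender must keep the closed Euclidean $\varepsilon$-ball around the state inside $\mathcal C$.

**Problem 4.1.** Given only $\mathcal A$ and $\mathcal B$, determine whether $\mathcal B\succeq_{\rm lin}\mathcal A$, whether $\mathcal B\succeq_{\rm all}\mathcal A$, and whether $S^\varepsilon_{\mathcal A}\subseteq S_{\mathcal B}$ holds with a margin that vanishes as $\delta\to0$.

## 5 Proposed Solution Approach

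We first recall two known results. We then characterize the exact orders, study their decidability, and treat comparison with a margin.

### 5.1 Preliminaries

Steps 1 and 2 of Definition 4.1 form a game on a finite graph. Its payoff is the long-run average of $s(q_k)$.

**Theorem 5.1** (Ehrenfeucht and Mycielski [21]). *There is a number $\rho$ such that the defender can force the lower limit of this average to be at least $\rho$, and the adversary can force its upper limit to be at most $\rho$. Both can do so positionally: the defender's choice depends only on the current location, and the adversary's only on that location and the selected menu.*

We call $\rho=\rho(\mathcal A)$ the *index* of $\mathcal A$. For rational labels it can be computed by enumerating positional strategies. For every interval $I$ of epochs,

$$\begin{aligned}\sum_{k\in I}(s(q_k)-\rho)&\ge-2|Q| &&\text{under the defender's optimal strategy},\\ \sum_{k\in I}(s(q_k)-\rho)&\le 2|Q| &&\text{under the adversary's optimal strategy}.\end{aligned}\tag{4}$$

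To see the first bound, fix the defender's positional strategy. Every reachable cycle has mean label at least $\rho$, since otherwise the adversary could repeat it forever. Deleting cycles from a walk leaves at most $|Q|$ terms, each at least $-2$. The second bound is symmetric.

**Theorem 5.2** (Condon and Lipton [19], in the form of [20, Theorem 1]). *Consider probabilistic automata with two letters, transition probabilities in $\{0,\frac12,1\}$, one start state, and one accepting state distinct from it. It is undecidable whether such an automaton accepts some word with probability greater than $\frac12$.*

### 5.2 Exact Conditions for Comparing Architectures

The first lemma shows that (3) allows the input under $\mathcal B$ to be matched by an average of inputs under $\mathcal A$.

**Lemma 5.3.** *Let $\mu$ be a probability vector with $\sum_i\mu_is_i\le s'$. Fix $u^i\in s_i\mathcal U$ for each $i$ with $s_i\ge0$. Let $Y$ be the set of averages $\sum_i\mu_iu^i$ obtained as the remaining inputs range over $|s_i|\mathcal U$. If $s'\ge0$, then $Y$ meets $s'\mathcal U$. If $s'<0$, then $Y$ contains $|s'|\mathcal U$.*

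*Proof.* Put $\alpha=\sum_i\mu_is_i^+$ and $\beta=\sum_i\mu_is_i^-$. Then $Y=y+\beta\mathcal U$ for some $y\in\alpha\mathcal U$, and $\alpha-\beta\le s'$.

If $s'\ge0$, then $y\in(s'+\beta)\mathcal U=s'\mathcal U-\beta\mathcal U$, which gives the first claim. If $s'<0$ and $u\in|s'|\mathcal U$, then $u-y\in(|s'|+\alpha)\mathcal U\subseteq\beta\mathcal U$, which gives the second. ∎

The next lemma turns a finite-horizon test on the inputs into a time-invariant safety constraint for a stable plant.

**Lemma 5.4.** *Fix $N,\delta,\mathcal U,\mathcal V,\mathcal W$. Let $\omega$ list the inputs of the first $N$ epochs, and let $\ell_1,\dots,\ell_J$ be polynomials in $\omega$. Suppose that the defender can force $\min_j\ell_j(\omega)\ge0$ under $\mathcal A$ but not under $\mathcal B$.*

*Then $S_{\mathcal A}\not\subseteq S_{\mathcal B}$ for a plant with these input sets, Hurwitz linear dynamics, and a safety set given by $J$ polynomial inequalities. The inequalities are affine if the $\ell_j$ are affine.*

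*Proof.* Consider the $N$-epoch game under $\mathcal B$ with payoff $\min_j\ell_j(\omega)$. The payoff is continuous. The move sets are compact and depend only on the finitely many timing moves. By backward induction, the game has a value and both players have optimal strategies. The value is negative by hypothesis. Hence, for some $\eta>0$, the adversary can force $\min_j\ell_j(\omega)<-\eta$.

For each scalar component $\omega^i(t)$ of $(u,v,w)$ and each $r=1,\dots,N$, introduce a state

$$\dot\xi_{ir}=-r\xi_{ir}+\omega^i(t),\qquad \xi_{ir}(0)=0.$$

At time $\tau=N\delta$,

$$\xi_{ir}(\tau)=\frac{1-e^{-r\delta}}{r}\sum_{k=1}^N(e^{-r\delta})^{N-k}\omega^i_k .$$

The numbers $e^{-r\delta}$ are distinct, so this Vandermonde system is invertible. Thus $\omega=R\xi(\tau)$ for a fixed matrix $R$. Both $\xi$ and $\dot\xi$ are bounded uniformly over all times and admissible inputs. Therefore there is $\Lambda>0$ such that every function $t\mapsto\ell_j(R\xi(t))$ is $\Lambda$-Lipschitz and bounded in absolute value by $\Lambda$.

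Add states $\dot y_1=-y_1$ and $\dot y_2=-2y_2$ with $y_1(0)=e^\tau$ and $y_2(0)=e^{2\tau}$. Then

$$\theta:=1-2y_1+y_2=(1-e^{\tau-t})^2 .$$

Define the safety set by

$$\ell_j(R\xi)+\eta+\frac{\Lambda}{(1-e^{-\eta/\Lambda})^2}\,\theta\ge0,\qquad j=1,\dots,J. \tag{5}$$

Suppose that $\min_j\ell_j(\omega)\ge0$. For $|t-\tau|\le\eta/\Lambda$, the Lipschitz bound gives $\ell_j(R\xi(t))\ge-\eta$. At all other times, the last term of (5) is at least $\Lambda$. So (5) holds for all $t\ge0$, whatever the later inputs are, and the initial state belongs to $S_{\mathcal A}$.

Since $\theta(\tau)=0$, every safe trajectory has $\min_j\ell_j(\omega)\ge-\eta$. The adversary can prevent this under $\mathcal B$, so the initial state does not belong to $S_{\mathcal B}$. ∎

We can now prove the main result.

**Theorem 5.5.** *For any two architectures, with plants as in (1):*

*(a) $\mathcal B\succeq_{\rm lin}\mathcal A$ if and only if Simulator wins the splitting game.*

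*(b) $\mathcal B\succeq_{\rm all}\mathcal A$ if and only if Simulator wins without splitting.*

*Proof.* **Sufficiency.** Fix a winning strategy of Simulator, a linear plant, and $x_0\in S_{\mathcal A}$ with a safe policy $\sigma$. The defender of $\mathcal B$ maintains a virtual execution of $\mathcal A$ for each path $h$ of positive mass. This execution starts at $x_0$, follows $\sigma$, visits the locations of $h$, and has trajectory $x^h$. We maintain the identity

$$x(t)=\sum_{h\in H_k}\mu_k(h)\,x^h(t)\qquad\text{on epoch }k. \tag{6}$$

At the start of epoch $k$, let $\varphi_k(h)$ be the menu that $\sigma$ selects in execution $h$. Choose it arbitrarily for paths of mass zero. The defender plays Simulator's menu, observes $p_k$, and obtains $\mu_k$. For each $hq$ of positive mass, it extends a copy of execution $h$ by the location $q$. By (2), this is a legal move of the virtual adversary and leaves the weighted average of the states unchanged.

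In each execution $h\in H_k$, the policy $\sigma$ now specifies $v^h$, and also $u^h$ if $s(h)\ge0$. The defender applies $v=\sum_h\mu_k(h)v^h\in\mathcal V$. Let $Y$ be the set in Lemma 5.3, which applies by (3). If $s'(p_k)\ge0$, the defender applies some $u\in Y\cap s'(p_k)\mathcal U$. Otherwise the real adversary chooses $u$, and $u\in Y$ by the lemma.

In both cases, the defender then assigns the corrupted virtual inputs so that $u=\sum_h\mu_k(h)u^h$, and gives every execution the real disturbance $w_k$. Since the dynamics are affine, (6) holds. Each $x^h$ stays in the convex set $\mathcal C$, so $x$ does too. Hence $x_0\in S_{\mathcal B}$.

If Simulator never splits, there is a single virtual execution, and its inputs equal the real ones. The argument then applies to every plant.

**Necessity, step 1: a loss occurs in bounded time.** This step applies to both versions of the game. Let $F_k^N$ be the set of positions after round $k$ from which Simulator can complete all rounds through $N$. These sets decrease in $N$. They are compact, by backward induction on $k$, because steps 1–3 offer finitely many choices and (2)–(3) are closed conditions on compact sets. Put $F_k=\bigcap_{N\ge k}F_k^N$.

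Take a position in $F_{k-1}$ and any $\varphi_k$. Some menu $M'$ allows Simulator to continue through round $N$ for infinitely many $N$, and hence for all $N$. For each $p_k\in M'$, the legal responses $\mu_k$ leading into $F_k^N$ form a decreasing sequence of nonempty compact sets. A common point leads into $F_k$. Thus Simulator wins from every position in $F_0$.

Suppose that Simulator does not win. Then there are $N$ and a first move $\varphi_1$ after which Simulator has no strategy that completes $N$ rounds.

**Step 2: a test that $\mathcal A$ passes.** Take $m=1$ and

$$\mathcal V=\prod_{k=1}^N\Delta(H_k),\qquad \mathcal W=\prod_{k=1}^N\prod_{h\in H_k}\Delta(\mathcal M(h)).$$

Let $\mu_k$ denote the $k$-th block of $v_k$. For $h\in H_k$, let $\pi_k(h,\cdot)$ denote the block of $w_k$ indexed by $h$. Let $\mu_0$ be the unit mass on the empty path, and let $\pi_0$ be the point mass on the menu chosen by $\varphi_1$. The test requires, for all $1\le k\le N$, $h\in H_{k-1}$, and $hq\in H_k$,

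$$\sum_{q'}\mu_k(hq')=\mu_{k-1}(h), \tag{7a}$$

$$\mu_k(hq)\le|\mathcal M(h)|\sum_{M\in\mathcal M(h):\,q\in M}\pi_{k-1}(h,M), \tag{7b}$$

$$\sum_{h'\in H_k}\mu_k(h')s(h')\le u_k. \tag{7c}$$

These conditions are affine in the inputs. For part (b), we add the quadratic conditions $\sum_h\mu_k(h)^2\ge1$, which force each $\mu_k$ to be a point mass.

The defender of $\mathcal A$ passes the test as follows. If its actual path is $h\in H_{k-1}$, it selects a menu $M$ with $\pi_{k-1}(h,M)\ge1/|\mathcal M(h)|$. After observing $q_k$, it takes $\mu_k$ to be the point mass on $hq_k$. This gives (7a), (7b), and the quadratic conditions. If $s(q_k)\ge0$, it applies $u_k=s(q_k)$. If $s(q_k)<0$, every admissible input satisfies $u_k\ge s(q_k)$. So (7c) holds as well.

**Step 3: $\mathcal B$ fails the test.** Suppose that a policy $\sigma'$ for $\mathcal B$ always passes. Simulator can then use $\sigma'$, playing the adversary's role against it.

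On receiving $\varphi_k$ with $k\ge2$, Simulator completes epoch $k-1$. It chooses $w_{k-1}$ so that each $\pi_{k-1}(h,\cdot)$ is the point mass on $\varphi_k(h)$. If $s'(p_{k-1})<0$, it chooses $u_{k-1}=s'(p_{k-1})$. In every round, Simulator then plays the menu selected by $\sigma'$, passes Challenger's $p_k$ to $\sigma'$, and answers with the block $\mu_k$ of the resulting trusted input. It completes epoch $N$ with the same rule for $u_N$ and any $w_N$.

This execution passes the test and has $u_k\le s'(p_k)$ in every epoch. Therefore (7) implies (2) and (3). For part (b), all responses are also point masses. Simulator thus completes $N$ rounds, contradicting step 1.

Lemma 5.4 now gives a plant with $S_{\mathcal A}\not\subseteq S_{\mathcal B}$. In part (a), this plant is linear with a polyhedral safety set. ∎

Without splitting, only the pair of current locations matters. The game is then a finite safety game, so $\succeq_{\rm all}$ is decidable in polynomial time for rational labels. Section 6.2 shows that the two orders differ.

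### 5.3 Deciding the Order on Linear Plants

We begin with a necessary condition that uses only elementary plants.

**Lemma 5.6.** *Let $\mathcal B$ be offline, and suppose that $S_{\mathcal A}\subseteq S_{\mathcal B}$ for every elementary plant. Then for every path $p_1\cdots p_N$ of $\mathcal B$ there is a random path $q_1\cdots q_N$ of $\mathcal A$ with $\mathbb E\,s(q_k)\le s'(p_k)$ for all $k\le N$.*

*Proof.* Otherwise, the convex hull of the label sequences of $H_N$ is disjoint from the set $\{z:[z]_k\le s'(p_k)\text{ for all }k\}$. Strict separation gives $c_1,\dots,c_N\ge0$ and $\gamma$ such that

$$\sum_kc_ks(q_k)\ge\gamma>\sum_kc_ks'(p_k)\qquad\text{for all }q_1\cdots q_N\in H_N.$$

Take $m=1$. Under $\mathcal A$, the defender can ensure $u_k\ge s(q_k)$, and hence $\sum_kc_ku_k\ge\gamma$. Under $\mathcal B$, the adversary can follow the given path and ensure $u_k\le s'(p_k)$. Lemma 5.4, applied to this single inequality, gives an elementary plant that contradicts the hypothesis. ∎

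Now let $\mathcal A$ and $\mathcal B$ be offline with free start. Consider the following linear feasibility problem, whose size is polynomial in $|Q|$ and $|Q'|$.

> **(LP)** For each $p\in Q'$, find $\nu_p\in\Delta(Q)$ with $\sum_q\nu_p(q)s(q)\le s'(p)$. For each edge $p\to p'$ of $\mathcal B$, find a probability vector on the edges of $\mathcal A$ whose source and target marginals are $\nu_p$ and $\nu_{p'}$.

**Proposition 5.7.** *Let $\mathcal A$ and $\mathcal B$ be offline with free start. If (LP) is feasible, then $\mathcal B\succeq_{\rm lin}\mathcal A$. The converse holds in each of the following cases.*

*(i) The graph of $\mathcal B$ is a single cycle. In this case, infeasibility implies $S_{\mathcal A}\not\subseteq S_{\mathcal B}$ for an elementary plant.*

*(ii) Each of $\mathcal A$ and $\mathcal B$ is of the form $\mathrm{Per}$ or $\mathrm{Rea}$.*

*Proof.* Given a solution, Simulator answers $p_1$ with $\nu_{p_1}$. When Challenger follows an edge $p\to p'$, Simulator extends each path using the corresponding edge distribution, conditioned on the last location of that path. The last location then always has law $\nu_{p_k}$, so (3) holds and Theorem 5.5 applies.

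(i) Suppose that no elementary plant has $S_{\mathcal A}\not\subseteq S_{\mathcal B}$. Number the cycle $1,\dots,T'$, and apply Lemma 5.6 to the path of length $nT'+1$ that starts at $1$. For each $p$, average the laws of $(q_{jT'+p},q_{jT'+p+1})$ over $j=0,\dots,n-1$, and let $\nu_p$ be the source marginal of this average. These vectors satisfy (LP), except that the target marginal for $p=T'$ may differ from $\nu_1$ by $2/n$ in $\ell^1$. A limit point as $n\to\infty$ is a solution.

(ii) By (i), we may assume that $\mathcal B$ is of the form $\mathrm{Rea}$, with last location $T'$. Let $\mathcal A$ have parameters $a,b,c$ and last location $T$, and fix a winning strategy of Simulator.

Whenever $p_k=T'$, Challenger can next move to a location with label $-1$. Every path of positive mass must therefore have a successor with label $-1$, so it ends in $\{1,\dots,a-1\}\cup\{T\}$. If it ended at some $i<a$, Challenger could stay at $T'$ for $a-i$ rounds. The mass would then reach location $a$, which is outside this set. Hence all mass is at $T$ whenever $p_k=T'$. Since Challenger can stay at $T'$, the architecture $\mathcal A$ has a loop at $T$.

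Let Challenger start at $T'$ and go once around the cycle of $\mathcal B$. The laws of consecutive locations under Simulator's responses begin and end with the point mass on $T$. They solve (LP) along the cycle, and the loop at $T$ matches the loop at $T'$. ∎

No algorithm extends this result to all architectures. Let $\mathcal B_0$ be the following four-location offline architecture. Time is divided into *frames* of two epochs. In each frame, the adversary chooses *pattern 1*, with labels $(0,1)$, or *pattern 2*, with labels $(1,0)$. Thus the controller is never corrupted, but it loses one epoch of every frame.

**Theorem 5.8.** *Let $\mathcal P$ be any class of linear plants that contains all elementary plants. Given an offline architecture $\mathcal A$ with labels in $\{-1,0,1\}$, it is undecidable whether $S_{\mathcal A}\subseteq S_{\mathcal B_0}$ for every plant in $\mathcal P$.*

*Proof.* Take an automaton as in Theorem 5.2, with states $1,\dots,n$, start state $i_1$, and accepting state $i_*$. Write its transitions as $i\mapsto\Theta(i,a,b)$, where $a\in\{1,2\}$ is the letter and $b\in\{0,1\}$ is a fair bit. Define $2n+1$ functions with values in $\{-1,0,1\}$:

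$$\chi_j^\pm(i,b)=\pm(2b-1)\mathbf 1[i=j]\quad(1\le j\le n),\qquad \chi_*(i,b)=\mathbf 1[i=i_*]-b.$$

The architecture $\mathcal A$ runs in stages of $2n+2$ frames and stores an automaton state $i$, initially $i_1$. Each stage proceeds as follows.

1. On entering the stage, the adversary chooses a bit $b$.
2. For each function $\chi$ above, there is one frame in which both epochs have label $\chi(i,b)$.
3. In the last frame, the adversary chooses $a\in\{1,2\}$, and the labels follow pattern $a$. The stored state then becomes $\Theta(i,a,b)$.

This is a finite offline architecture, computable from the automaton.

Suppose first that every word is accepted with probability at most $\frac12$. Simulator splits every path equally between the two bits, and copies the pattern of $\mathcal B_0$ in the last frame of each stage. The stored state then has the law of the automaton's state after the copied word. Each $\chi_j^\pm$ has mean zero, and $\chi_*$ has mean at most zero. Since the labels of $\mathcal B_0$ are nonnegative, (3) holds in these frames. In the last frame the labels agree. Hence $\mathcal B_0\succeq_{\rm lin}\mathcal A$ by Theorem 5.5.

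Suppose next that a word $a_1\cdots a_r$ is accepted with probability greater than $\frac12$. Take a path of $\mathcal B_0$ that lasts $r+1$ stages and uses pattern $a_l$ in the last frame of each stage $l\le r$. Assume that a random path as in Lemma 5.6 exists. Denote its stored state, bit, and letter in stage $l$ by $I_l$, $B_l$, and $A_l$.

In the last frame of stage $l\le r$, consider the epoch in which $\mathcal B_0$ has label zero. The label of $\mathcal A$ there is $\mathbf 1[A_l\ne a_l]$, so $A_l=a_l$ almost surely. Every other frame also has an epoch in which $\mathcal B_0$ has label zero, so $\mathbb E\chi(I_l,B_l)\le0$ for each $\chi$. The functions $\chi_j^\pm$ give

$$\Pr(I_l=j,B_l=0)=\Pr(I_l=j,B_l=1)\qquad\text{for all }j.$$

Thus $B_l$ is a fair bit independent of $I_l$. By induction, $I_{r+1}$ has the law of the automaton's state after $a_1\cdots a_r$. The function $\chi_*$ now gives $\Pr(I_{r+1}=i_*)\le\frac12$, a contradiction. By Lemma 5.6, some elementary plant has $S_{\mathcal A}\not\subseteq S_{\mathcal B_0}$.

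A decision procedure for the comparison would therefore contradict Theorem 5.2. ∎

In particular, the linear order cannot be captured by comparing finitely many computable rational scores, such as controller availabilities.

### 5.4 Comparison up to a Margin

We next show that a margin of order $\delta$ removes both the incomparability and the undecidability, for nonlinear plants as well. Below, $\|g\|$ is the operator norm from the maximum norm to the Euclidean norm.

**Assumption 5.1.** There is $L\ge1$ such that $g(x)$ and $f(x,v,w)+g(x)u$ have norm at most $L$ and are $L$-Lipschitz in $x$, for all $x$ and all admissible inputs.

If $\mathcal C$ is compact, this can be arranged by multiplying $f$ and $g$ by a smooth cutoff equal to one on $\mathcal C$. The safe regions do not change.

**Theorem 5.9.** *(a) If $\rho(\mathcal B)\ge\rho(\mathcal A)$, then for every plant satisfying Assumption 5.1 and every $\delta>0$,*

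$$S^\varepsilon_{\mathcal A}\subseteq S_{\mathcal B},\qquad\text{where }\ \varepsilon=4L^2(|Q|+|Q'|+1)\,\delta .$$

*(b) If $\rho(\mathcal B)<\rho(\mathcal A)$, then there are $\varepsilon_0>0$ and an isolated scalar linear plant satisfying Assumption 5.1 such that, for every $\delta>0$, $S^{\varepsilon_0}_{\mathcal A}$ is nonempty and $S_{\mathcal B}$ is empty.*

*Proof.* (a) Put $K=2(|Q|+|Q'|+1)$. Let $\sigma$ be a policy that witnesses $x_0\in S^\varepsilon_{\mathcal A}$. The defender of $\mathcal B$ runs one virtual execution of $\mathcal A$ under $\sigma$ and plays the adversary in it.

The defender chooses its real menus by the optimal defender strategy for $\mathcal B$. It chooses the virtual locations by the optimal adversary strategy for $\mathcal A$. Write $s_k=s(q_k)$ and $s'_k=s'(p_k)$. By (4), every interval $I$ satisfies

$$\sum_{k\in I}(s_k-s'_k)\le2|Q|+2|Q'|. \tag{8}$$

The defender copies the virtual $v_k$ to the real plant, and the real $w_k$ to the virtual execution. Let $u_k$ and $\bar u_k$ be the real and virtual inputs, and put $e_k=\sum_{j\le k}(u_j-\bar u_j)$.

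The defender controls $u_k$ when $s'_k\ge0$, and controls $\bar u_k$ when $s_k<0$. Its contribution to $u_k-\bar u_k$ can therefore be any vector in $o_k\mathcal U$, and the remaining contribution lies in $r_k\mathcal U$, where

$$o_k=(s'_k)^++s_k^-,\qquad r_k=(s'_k)^-+s_k^+,\qquad r_k-o_k=s_k-s'_k .$$

It chooses its contribution to bring each entry of $e_{k-1}$ as close to zero as possible. Then

$$|[e_k]_i|\le\big(|[e_{k-1}]_i|-o_k\big)^++r_k=\max\big\{|[e_{k-1}]_i|+s_k-s'_k,\ r_k\big\}.$$

Since $e_0=0$ and $r_k\le2$, induction and (8) give

$$\|e_k\|_\infty\le\max_{1\le j\le k}\Big(r_j+\sum_{l=j+1}^k(s_l-s'_l)\Big)\le K.$$

The function $E(t)=\int_0^t(u-\bar u)$ interpolates the values $\delta e_k$ linearly, so $\|E(t)\|_\infty\le K\delta$ for all $t$.

Define the virtual state by $z=x-g(x)E$. The function $G(t)=g(x(t))$ is $L^2$-Lipschitz. Almost everywhere,

$$\dot z=f(x,v,w)+g(x)\bar u-\dot GE=f(z,v,w)+g(z)\bar u+d, \tag{9}$$

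where the second equality defines $d$. We have $\|x-z\|\le LK\delta\le\varepsilon$, and

$$\|d\|\le L\|x-z\|+L^2K\delta\le2L^2K\delta=\varepsilon .$$

The restriction of $d$ to epoch $k$ is determined by the inputs through that epoch, so it is a legal move of the virtual adversary. Since $z(0)=x_0$, the policy $\sigma$ keeps the $\varepsilon$-ball around $z(t)$ inside $\mathcal C$. This ball contains $x(t)$, so $x_0\in S_{\mathcal B}$.

(b) Put $\varepsilon_0=(\rho(\mathcal A)-\rho(\mathcal B))/2$ and $\gamma=\rho(\mathcal A)-\varepsilon_0$. Consider $\dot x=u-\gamma$ with $\mathcal C=[0,\infty)$.

Under $\mathcal A$, the defender uses its optimal timing strategy and ensures $u_k\ge s(q_k)$. With $|d|\le\varepsilon_0$, this gives $\dot x\ge s(q_k)-\rho(\mathcal A)$. By (4), $x(t)\ge x_0-2|Q|\delta$. Hence every $x_0\ge\varepsilon_0+2|Q|\delta$ lies in $S_{\mathcal A}^{\varepsilon_0}$.

Under $\mathcal B$, the adversary uses its optimal timing strategy and ensures $u_k\le s'(p_k)$. Then $x(k\delta)\le x_0+\delta(2|Q'|-k\varepsilon_0)$, which tends to $-\infty$. ∎

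Let $\mathcal I_\rho$ be the architecture with a single location, labeled $\rho$. Applying part (a) in both directions gives the following.

**Corollary 5.10.** *Under Assumption 5.1, let $\rho=\rho(\mathcal A)$ and $\varepsilon=4L^2(|Q|+2)\delta$. Then $S^\varepsilon_{\mathcal I_\rho}\subseteq S_{\mathcal A}$ and $S^\varepsilon_{\mathcal A}\subseteq S_{\mathcal I_\rho}$.*

Up to the margin, this is a necessary and sufficient condition for a safe policy to exist. If $\rho>0$, synthesis under attack reduces to attack-free synthesis with input set $\rho\,\mathcal U$. If $\rho\le0$, the plant must tolerate arbitrary inputs in $|\rho|\mathcal U$ without help from the protected controller.

The order $\delta$ of the margin is optimal. The architectures $\mathcal I_0$ and $\mathrm{Per}(1,0,1)$ both have index zero. For $\dot x=u+\frac12$, $\mathcal C=[0,\infty)$, and $\varepsilon\le\frac12$, we have $S^\varepsilon_{\mathcal I_0}=[\varepsilon,\infty)$ and $S_{\mathrm{Per}(1,0,1)}=[\delta/2,\infty)$. The inclusion therefore requires $\varepsilon\ge\delta/2$.

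### 5.5 Extension to Interconnected CPS

In an interconnected CPS, actuators can be compromised and recovered separately. We model this by labels $s(q)\in[-1,1]^m$, and apply steps 3 and 4 of Definition 4.1 to each entry of $u$. Comparisons are now over plants with these $m$ protected inputs.

For $y\in\mathbb R^m_{\ge0}$, let $\rho_{\mathcal A}(y)$ be the mean-payoff value for the weights $y^\top s(q)$. Call $\mathcal A$ *uniform* if, for every $y$, this value is the same from all locations. Every strongly connected offline architecture is uniform, because its value is the minimum cycle mean.

**Theorem 5.11.** *For architectures with vector labels, the following hold.*

*(a) Theorem 5.5 remains true, with (3) read entrywise.*

*(b) Let $\mathcal A$ and $\mathcal B$ be uniform. If $\rho_{\mathcal B}(y)\ge\rho_{\mathcal A}(y)$ for all $y\ge0$, then $S_{\mathcal A}^{\kappa\delta^{1/3}}\subseteq S_{\mathcal B}$ for every plant satisfying Assumption 5.1 and every $\delta\le1$. The constant $\kappa$ depends only on $L,m,|Q|,|Q'|$. If the inequality fails for some $y\ge0$, the conclusion of Theorem 5.9(b) holds.*

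*Proof.* (a) For sufficiency, apply Lemma 5.3 to each entry of $u$. For necessity, use $m$ inputs and impose (7c) on each entry. The rest of the proof is unchanged.

(b) If the inequality fails at $y$, apply the proof of Theorem 5.9(b) to $\dot x=y^\top u-\gamma$, after normalizing $\|y\|_1=1$.

Otherwise, run a virtual execution as in Theorem 5.9(a), with the same $K$. Divide time into blocks of $n$ epochs. We maintain vectors $e_j$ with $e_0=0$ and $\|e_j\|_2\le R:=\sqrt m\,n^2$.

In block $j$, let $y$ be the vector of absolute values of the entries of $e_j$. Use the optimal timing strategies for $y$ from the current locations. Set each real or virtual input entry that the defender controls to full magnitude, so that its contribution to $[u-\bar u]_i$ opposes the sign of $[e_j]_i$. Then $e_j^\top(u_k-\bar u_k)\le y^\top(s_k-s'_k)$ in each epoch of the block.

Let $D_j$ be the sum of $u_k-\bar u_k$ over the block. By uniformity and (4),

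$$e_j^\top D_j\le K\|y\|_1\le K\sqrt m\,R,\qquad \|D_j\|_2^2\le4mn^2=4\sqrt m\,R .$$

Consequently, $\|e_j+D_j\|_2\le R+\sqrt m\,(K+2)$. Let $e_{j+1}$ be the projection of $e_j+D_j$ onto the ball of radius $R$. The remainder $\lambda_j=e_j+D_j-e_{j+1}$ then satisfies $\|\lambda_j\|_2\le\sqrt m\,(K+2)$.

Set $\lambda_{-1}=0$ and $E(0)=0$, and define $\dot E=u-\bar u-\lambda_{j-1}/n$ on block $j$. At the start of block $j$, we have $E=\delta(e_j+\lambda_{j-1})$. Hence

$$\|E(t)\|_2\le\delta\sqrt m\,(n^2+2n+K+2)\qquad\text{for all }t.$$

With $z=x-g(x)E$, equation (9) gains the term $g(x)\lambda_{j-1}/n$, and $\lambda_{j-1}$ is known when block $j$ starts. So $d$ is again determined by the inputs through the current epoch, and both $\|x-z\|$ and $\|d\|$ are $O(\delta n^2+1/n)$. Taking $n=\lceil\delta^{-1/3}\rceil$ and concluding as in Theorem 5.9(a) completes the proof. ∎

## 6 Case Study

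We apply the results to the timing parameters obtained in [1] for adaptive cruise control.

### 6.1 Comparison of Resilient Architectures

Both $\mathrm{Per}(a,b,c)$ and $\mathrm{Rea}(a,b,c)$ have index $(c-a)/(a+b+c)$, which is their minimum cycle mean.

| Design in [1] | Model | Index |
|---|---|---|
| BFT++, with malicious inputs during restoration | $\mathrm{Rea}(4,0,4)$ | $0$ |
| Reactive restart | $\mathrm{Rea}(3,1,2)$ | $-1/6$ |
| Proactive restart | $\mathrm{Per}(3,1,1)$ | $-2/5$ |
| YOLO and dual redundancy | $\mathrm{Per}(5,5,0)$ | $-1/2$ |

By Theorem 5.9, the table ranks these designs up to an $O(\delta)$ margin on every plant satisfying Assumption 5.1. We do not claim that this margin is small at the sampling period used in [1].

Without a margin, the four designs are pairwise incomparable on linear plants. Suppose that $\mathcal B\succeq_{\rm lin}\mathcal A$, where $\mathcal B$ has parameters $a',b',c'$ and $\mathcal A$ has parameters $a,b,c$. Let Challenger follow the cycle of $\mathcal B$ twice. Every path of positive mass must be corrupted during two windows of $a'$ epochs, separated by $b'+c'$ epochs. Hence either $a\ge2a'+b'+c'$, or both $a\ge a'$ and $b+c\le b'+c'$. Among distinct rows, this leaves only $\mathcal B=\mathrm{Rea}(3,1,2)$ and $\mathcal A=\mathrm{Per}(3,1,1)$. The proof of Proposition 5.7(ii) excludes this pair, because $\mathcal A$ has no loop.

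All four indices are at most zero. The uniform distribution on each cycle therefore solves (LP) with $\mathcal B=\mathcal I_0$. On linear plants, none of these designs has a larger worst-case safe region than switching the actuator off.

### 6.2 Effect of Linearity and Convexity

Let $\mathcal A=\mathrm{Per}(3,1,1)$, and let $\mathcal B=\mathrm{Per}(1,4,0)$ be a YOLO design with no trusted epoch. Let $\nu_p$ put mass $\frac12$ on each of the locations $p$ and $p+2$, modulo $5$. The mean labels satisfy

$$\big(-1,-\tfrac12,0,-\tfrac12,0\big)\le(-1,0,0,0,0),$$

so (LP) is feasible and $\mathcal B\succeq_{\rm lin}\mathcal A$. A single path of $\mathcal A$ eventually reaches the label $1$, which exceeds every label of $\mathcal B$. Therefore $\mathcal B\not\succeq_{\rm all}\mathcal A$.

### 6.3 Effect of Faster Restarts

The architecture $\mathrm{Per}(1,1,0)$ restarts five times as often as $\mathrm{Per}(5,5,0)$, with the same availability and index. However, no path of the slower design is corrupted in every second epoch for ten epochs. By Lemma 5.6, there is an elementary plant with an initial state that the slower design protects and the faster one does not.

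## 7 Conclusion

We characterized when one finite-state resilient architecture can safely replace another, under full information and symmetric input bounds. For plants that may have trusted inputs and disturbances, the exact condition is the splitting game in the linear convex case and alternating simulation in general. The linear comparison is a linear program for the fixed-duration periodic and reactive families, and is undecidable for arbitrary architectures. For bounded Lipschitz plants, the mean-payoff index determines the order up to a margin proportional to the sampling period.

Three questions remain open. For isolated linear plants, we have shown that the splitting condition is always sufficient, but we have not characterized the order for every pair of architectures. Our separating plants can have large dimension, so the comparison in a fixed dimension may be easier. Finally, we do not know whether the exponent $1/3$ in Theorem 5.11 is optimal.
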